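\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\word}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf How Close to Lipschitz Can a Quantizer Be?\\ Tight Bounds for Global Momentum with\\ Separately Quantized Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The federated learning algorithm \texttt{FedGLOMO} reaches $\E\|\nabla f\|^2\le\epsilon$ in $\cO(\epsilon^{-1.5})$ rounds by quantizing the difference of two client updates. Its authors remark that quantizing the two updates separately would call for a Lipschitz quantizer. We determine how close to Lipschitz an unbiased quantizer can be. Keeping the mean-square expansion of distances $h$ within a constant factor of $\Lambda(h)$ costs $\Theta(\sum_{j\ge0}1/\Lambda(2^{-j}))$ bits per coordinate. Thus no quantizer of finite expected length is Lipschitz, even with shared randomness. The underlying lower bound has a sharp leading constant, and the matching construction is a random devil's staircase. We then find the price of separate quantization in \texttt{FedGLOMO} with one local step. At a fixed number of bits per coordinate, every quantizer with finitely many codewords, including QSGD, needs $\Omega(\epsilon^{-2})$ rounds. The staircase needs $\cO(\epsilon^{-1.5}\sqrt{\log(1/\epsilon)})$ rounds, and no choice of quantizer, learning rate and momentum does better.
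\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, a server trains a model $w\in\R^d$ on data held by $n$ clients. Client $i$ has a smooth, possibly non-convex loss $f_i$, and the server looks for a stationary point of
\[
f(w):=\frac1n\sum_{i=1}^n f_i(w).
\]
A few clients are contacted in each round, and their messages are quantized to save bandwidth.

Das et al.\ \cite{das} proposed \texttt{FedGLOMO}, which improves the usual $\cO(\epsilon^{-2})$ complexity in this setting to $\cO(\epsilon^{-1.5})$ through variance-reducing momentum at the server. A client computes one update $x$ from the current model and another update $y$ from the previous model. It sends $Q(x)$ and $Q(x-y)$, where $Q$ is an unbiased quantizer. The second message has little noise because $x-y$ is small.

Remark 3 of \cite{das} considers the simpler alternative of sending $Q(x)$ and $Q(y)$. It notes that the analysis then breaks down, unless $Q$ is assumed to be Lipschitz. This leaves two questions. \textit{Can a quantizer be Lipschitz? If not, is the improved rate really lost?}

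A continuous map from a sphere to a countable set is constant, so the first question must be asked in mean square. We give the two calls the same random seed and ask for
\begin{equation}\label{eq:profile}
\E\|Q(x)-Q(y)\|^2\le\Lambda(h)\,h^2\qquad\text{for unit vectors $x,y$ with }\|x-y\|=h>0 .
\end{equation}
The Lipschitz case is that of bounded $\Lambda$. Random sparsification achieves it, but transmits exact real numbers. Stochastic rounding transmits finitely many bits, but its $\Lambda(h)$ grows like $1/h$.

\medskip\noindent Our \textbf{contributions} are as follows.

\medskip\noindent\textbf{(a)} We prove that a stable quantizer pays separately for every scale (Theorem~\ref{thm:lower}). The bound allows variable-length codes and unlimited shared randomness, and its leading constant is best possible. In particular, Lipschitz quantizers do not exist.

\medskip\noindent\textbf{(b)} We construct a quantizer that matches this bound up to constants for every profile $\Lambda$ satisfying a mild regularity condition (Theorem~\ref{thm:stair}). Finite expected length is possible if $\Lambda(h)$ grows like $\log^{p}(1/h)$ with $p>1$, and impossible if $p=1$.

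\medskip\noindent\textbf{(c)} We determine the round complexity of \texttt{FedGLOMO} with separate quantization and one local step, optimized over all quantizers, learning rates and momentum parameters (Theorem~\ref{thm:fl}). With $r$ clients per round and $b\ge\epsilon$ bits per coordinate, it is
\[
\Theta\bigg(\frac1\epsilon+\frac{1}{r\,\epsilon^{1.5}}\sqrt{\Big(1+\frac1b\Big)\Big(1+\frac{\ln(1/\epsilon)}{b}\Big)}\bigg).
\]
For a fixed quantizer with finitely many codewords, the exponent returns to $2$.

\section{Related Work}
\textbf{Compression with variance reduction:} Compressing differences is the idea behind \texttt{DIANA} \cite{diana,horvath}, \texttt{MARINA} \cite{marina} and \texttt{DASHA} \cite{dasha}, as well as \texttt{FedGLOMO}. These analyses need only the variance of the compressor. Once our quantizer is in place, our convergence proof follows the \texttt{STORM} argument \cite{storm}, with non-negativity replacing bounded dissimilarity as in \cite{das}.

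\medskip\noindent\textbf{Regularity of compressors:} The closest work on \eqref{eq:profile} that we know of is by Philippenko and Dieuleveut \cite{philippenko}. They use the fact that linear compressors are mean-square Lipschitz while standard quantization is only H\"older, and study the effect on least-squares regression. They analyze given operators. We ask which regularity is possible for a given number of bits.

\medskip\noindent\textbf{Lower bounds for quantization:} The trade-off between bits and variance is well understood \cite{safaryan,albasyoni}. It concerns one input at a time and does not rule out a Lipschitz quantizer. Theorem~\ref{thm:lower} extends it to all scales. We decompose information along a Brownian path, an idea taken from the I-MMSE relation \cite{guo} and the F\"ollmer representation of entropy \cite{lehec}. Our construction uses multiplicative cascades \cite{mandelbrot,kahane}.

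\medskip\noindent\textbf{Joint decoding:} Modular codes \cite{korner,davies,mayekar} exploit the closeness of two vectors by decoding jointly or with side information. They change the server's rule and are outside our model, in which each message is decoded by itself.

\medskip Table~\ref{tab} compares the resulting complexities.

\begin{table}[t]\centering\small
\caption{Rounds needed by \texttt{FedGLOMO} with one local step as $\epsilon\to0$. The dimension, the number of clients per round and the expected message length are fixed.}\label{tab}
\begin{tabular}{@{}llll@{}}\toprule
Ref. & Messages & Quantizer & Rounds\\\midrule
\cite[Theorem 1]{das} & $Q(x),\,Q(x-y)$ & any & $\cO(\epsilon^{-1.5})$\\
\cite[Theorem 2]{das} & $Q(x)$ (no global momentum) & any & $\cO(\epsilon^{-2})$\\
\textbf{This work} & $Q(x),\,Q(y)$ & finitely many codewords & $\Omega(\epsilon^{-2})$\\
\textbf{This work} & $Q(x),\,Q(y)$ & best possible & $\Theta(\epsilon^{-1.5}\sqrt{\log(1/\epsilon)})$\\\bottomrule
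\end{tabular}
\end{table}

\section{Preliminaries}
Throughout, $c$ and $C$ are positive universal constants that may change from line to line. Entropy and mutual information are in nats, all maps are measurable, and $\hat x:=x/\|x\|$.

A \textit{quantizer} has a random seed $\omega$ known to both parties. The encoder maps $(x,\omega)$ to a binary word $\word$; for each $x$ it need only be defined almost surely. The decoder computes $Q(x)\in\R^d$ from $(\word,\|x\|,\omega)$. As in QSGD \cite{qsgd}, the norm is sent separately, and we do not charge for it. For each value of $(\|x\|,\omega)$, the words in use form a prefix-free set. As in \cite[Assumption 3]{das}, we require $\E Q(x)=x$ and $\E\|Q(x)-x\|^2\le q\|x\|^2$ for some finite $q$.

The quantizer is \textit{$B$-bit} if $\word$ has expected length at most $B$ for every $x$. It is \textit{$N$-valued} if at most $N$ words are in use for each $(\|x\|,\omega)$. QSGD is $N$-valued for some $N$.

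Let $\delta_i(w)$ be $w$ minus the result of $E$ gradient steps on $f_i$ from $w$, with learning rate $\eta$. We use exact local gradients, so the local momentum of \cite{das} reduces to these steps. In round $k\ge1$, the server samples a set $\mathcal S_k$ of $r$ clients uniformly without replacement. \texttt{FedGLOMO} \textit{with separate quantization} is the iteration
\begin{equation}\label{eq:alg}
u_k=(1-\beta)u_{k-1}+\frac1r\sum_{i\in\mathcal S_k}\Big[Q\big(\delta_i(w_k)\big)-(1-\beta)\,Q\big(\delta_i(w_{k-1})\big)\Big],\qquad w_{k+1}=w_k-u_k,
\end{equation}
where $\beta\in[0,1]$. Each sampled client draws a fresh seed and uses it for both messages. As in the analysis of \cite{das}, the first round is exact: $u_0=\frac1n\sum_i\delta_i(w_0)$ and $w_1=w_0-u_0$.

\section{The Staircase Quantizer}
Call $\Lambda:(0,\infty)\to[1,\infty)$ a \textit{profile} if it is non-increasing, is constant on $[1,\infty)$, and $\sqrt h\,\Lambda(h)$ is non-decreasing. Put
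\[
p_j:=\frac1{\Lambda(2^{-j})},\qquad \Sigma(\Lambda):=\sum_{j\ge0}p_j .
\]
Suppose that $\Sigma(\Lambda)<\infty$. Algorithm~\ref{alg:stair} quantizes one real number. A level-$j$ interval is a dyadic interval $[l2^{-j},(l+1)2^{-j})$ with $l\in\mathbb Z$.

\begin{algorithm}[htb]
\caption{Staircase quantizer for a scalar $z$}\label{alg:stair}
\begin{algorithmic}[1]
\STATE \textbf{Seed:} With probability $p_0$ all level-$0$ intervals are alive; otherwise all are dead. Each half of a live level-$j$ interval is alive independently with probability $p_{j+1}/p_j$. Both halves of a dead interval are dead.
\STATE Let $W_j(s)=1/p_j$ if $s$ lies in a live level-$j$ interval, and $W_j(s)=0$ otherwise. Define $S(z)=\lim_{j\to\infty}\int_0^zW_j(s)\,ds$.
\STATE \textbf{Encoder:} If level $0$ is dead, send nothing. Otherwise send $\lfloor z\rfloor$ in signed unary, followed by binary digits of $z-\lfloor z\rfloor$ until they identify a dead interval.
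\STATE \textbf{Decoder:} Output the constant value of $S$ on that interval, or $0$ if level $0$ is dead.
\end{algorithmic}
\end{algorithm}

For a vector, take independent copies $S_1,\dots,S_d$ and set $Q(0)=0$ and
\begin{equation}\label{eq:vec}
Q(x)=\frac{\|x\|}{\sqrt d}\Big(S_1(\sqrt d\,\hat x_1),\dots,S_d(\sqrt d\,\hat x_d)\Big).
\end{equation}

Stochastic rounding makes its whole ascent in isolated jumps, so two close inputs occasionally receive distant outputs. The function $S$ spreads the ascent over a thin Cantor set. At scale $2^{-j}$, it is flat with probability $1-p_j$ and otherwise has mean slope $1/p_j$. Its mean-square slope is therefore about $1/p_j$, while the next digit is sent with probability only $p_j$.

\section{Main Results}
The first two theorems concern quantizers alone. The third uses the following assumptions from \cite{das}.

\begin{assumption}[\textbf{Smoothness}]\label{as1}
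Every $f_i$ has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[\textbf{Non-negativity}]\label{as2}
Every $f_i$ is non-negative, and $f(w_0)\le F_0$.
\end{assumption}

We normalize $L=F_0=1$. The general case follows by replacing $\epsilon$ with $\epsilon/(LF_0)$, since rescaling a quantizer changes neither $B$ nor $N$. Complete proofs are in Appendix~\ref{app}.

\begin{theorem}[\textbf{Bits needed for stability}]\label{thm:lower}
Let $d\ge3$, and let $M:[0,\infty)\to[0,\infty)$ be concave and non-decreasing. If a $B$-bit quantizer satisfies $\E\|Q(x)-Q(y)\|^2\le M(\|x-y\|^2)$ for all unit vectors $x,y$, then
\[
B\ \ge\ \frac{d-2}{2\ln2}\int_0^2\frac{du}{M(u)} .
\]
\end{theorem}

\begin{theorem}[\textbf{The cost of every profile}]\label{thm:stair}
Let $d\ge3$ and let $\Lambda$ be a profile.
\begin{enumerate}
\item[(i)] Every $B$-bit quantizer satisfying \eqref{eq:profile} has $B\ge\frac13(d-2)\Sigma(\Lambda)$.
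\item[(ii)] If $\Sigma(\Lambda)<\infty$, then \eqref{eq:vec} is a $5d\,\Sigma(\Lambda)$-bit quantizer. It satisfies \eqref{eq:profile} with $6\Lambda$ in place of $\Lambda$, and $\E\|Q(x)\|^2\le6\Lambda(1)\|x\|^2$.
\end{enumerate}
\end{theorem}

Fix $d$ and $r$. We say that $(Q,\eta,\beta)$ \textit{succeeds in $K$ rounds} if \eqref{eq:alg} gives $\frac1K\sum_{k<K}\E\|\nabla f(w_k)\|^2\le\epsilon$ on every instance that has $n\ge r$ clients and satisfies Assumptions~\ref{as1} and~\ref{as2}.

\begin{theorem}[\textbf{Price of separate quantization}]\label{thm:fl}
There is a universal $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$, $d\ge12$, $r\ge1$ and $b>0$. Put
\[
\ell=\ln\frac1\epsilon,\qquad q_b=1+\frac1b,\qquad\Lambda_b=1+\frac\ell b,\qquad K_\star=\frac1\epsilon+\frac{\sqrt{q_b\Lambda_b}}{r\,\epsilon^{1.5}} .
\]
\begin{enumerate}
\item[(i)] Let $b\ge\epsilon$. For $E=1$, some $bd$-bit staircase quantizer and some $\eta,\beta$ succeed in at most $CK_\star$ rounds. For any $E>1$, at most $C(K_\star+\epsilon^{-1.5})$ rounds suffice.
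\item[(ii)] Let $E=1$. If a $bd$-bit quantizer succeeds in $K$ rounds for some $\eta>0$ and $\beta\in[0,1]$, then $K\ge cK_\star$.
\item[(iii)] If the quantizer in (ii) is $N$-valued, then also $K\ge c/(Nr^2\epsilon^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{No Lipschitz quantizer}]
The integral in Theorem~\ref{thm:lower} diverges for linear $M$. For the profiles $\Lambda(h)=(4+\ln(1/h))^p$ on $(0,1]$ with $0\le p\le2$, Theorem~\ref{thm:stair} shows that finite expected length is possible, up to a constant factor in $\Lambda$, exactly when $p>1$. At the other extreme, every quantizer admits $M(u)=u+4q$. This gives $B\ge\frac{d-2}2\log_2(1+\frac1{2q})$, a bound of the type in \cite{safaryan,albasyoni}.
\end{remark}

\begin{remark}[\textbf{Sharp constant}]
For constants $\lambda\ge1$ and $h\in(0,1)$, take $M(u)=\lambda(u+h^2)$. Theorem~\ref{thm:lower} gives $B\ge\frac{d-2}{\lambda}\log_2\frac1h$. Conversely, keep each coordinate of $\hat x$ with probability $1/\lambda$, round it to the grid $(h/\sqrt d)\mathbb Z$ with a shared uniform dither, and multiply by $\lambda\|x\|$. The difference of two rounded values has variance at most $h^2/(4d)$, so this quantizer admits $M$. Send the $\lceil\log_2\frac1h\rceil$ lowest bits of each grid index and the rest in signed unary. This costs $\frac d\lambda(\log_2\frac1h+\cO(1))$ bits. The ratio of the two bounds tends to one as $d\to\infty$ and $h\to0$.
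\end{remark}

\begin{remark}[\textbf{Total communication}]
After the first round, the clients have a total budget of at most $2rKbd$ bits. Since $b\sqrt{q_b\Lambda_b}\ge\sqrt\ell$, with equality up to a constant at $b=1$, the least sufficient budget for $E=1$ is $\Theta(d\,\epsilon^{-1.5}\sqrt{\ell})$. Raising the precision to $b=\ell$ restores $\cO(\epsilon^{-1.5})$ rounds, but needs a budget of order $d\,\epsilon^{-1.5}\ell$. Quantizing the difference needs only $\cO(d\,\epsilon^{-1.5})$ bits. The design choice of \cite{das} is therefore necessary for that bound, but only by a factor $\sqrt\ell$.
\end{remark}

\begin{remark}[\textbf{Limitations}]\label{rem:lim}
Parts (ii) and (iii) of Theorem~\ref{thm:fl} cover all quantizers, but they concern the rule \eqref{eq:alg} with constant $\eta,\beta$ and $E=1$. They are not lower bounds for all algorithms. The hard instances have many clients, and we have not optimized the dependence on $N$ and $r$ in (iii).
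\end{remark}

\subsection*{Proof Sketch of Theorems~\ref{thm:lower} and~\ref{thm:fl}:}
Feed the quantizer the direction of the endpoint of a Brownian path, and reveal the path gradually. Unbiasedness forces the output to correlate with every increment. Stability says that little variance is left in the output once most of the path is known. A variable of small variance can have this correlation only if the codeword carries much information about the increment. Adding over the increments gives Theorem~\ref{thm:lower}.

For the lower bound in Theorem~\ref{thm:fl}, the average loss is a quadratic with one nearly flat direction. As the iterate travels along it, the client gradients turn in the remaining directions. Rotational symmetry lets us apply Theorem~\ref{thm:lower} to every client message. In the main regime, the error is then at least a constant times each of
\[
\frac1{\eta K},\qquad\frac{q_b\,\beta}{r},\qquad\frac{\Lambda_b\,\eta}{r\beta K}.
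\]
Their product is $q_b\Lambda_b/(rK)^2$, whatever $\eta$ and $\beta$ are.

\section{Conclusion}
The cost of a stable quantizer is the sum, over dyadic scales, of the reciprocal of its mean-square expansion. This rules out the Lipschitz quantizer contemplated in \cite{das}, and it identifies a substitute that preserves the rate of \texttt{FedGLOMO} up to an unavoidable factor $\sqrt{\log(1/\epsilon)}$. Extending the round lower bound to several local steps and to time-varying parameters (Remark~\ref{rem:lim}) remains open.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Detailed Proofs}\label{app}
\textbf{Definitions used in the proofs:} A \textit{$B$-bit code in dimension $m$} is a random map $F$ from the unit sphere of $\R^m$ to $\R^m$ that meets the requirements of a $B$-bit quantizer on that sphere. For unit vectors $x,y$ at angle $\varphi$, let
\[
D(\varphi):=\E\|F(\cR x)-F(\cR y)\|^2,
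\]
where $\cR$ is a uniformly random orthogonal matrix independent of the seed. For any random input independent of the seed, Kraft's inequality gives $H(\word\mid\omega)\le B\ln2$. We also use the increasing concave function $\psi(u):=u\ln(1+2/u)$, with $\psi(0)=0$.

\subsection{Proof of Theorem~\ref{thm:lower}}
The theorem is Lemma~\ref{lem:sphere} applied to the restriction of $Q$ to the unit sphere. We first record a standard inequality.

\begin{lemma}\label{lem:info}
Let $Z\sim\mathcal N(0,sI)$ be independent of a $\sigma$-field $\cF$, and let $\word$ be discrete. If $U$ is square-integrable and determined by $\word$ and $\cF$, then
\[
(\E\ip ZU)^2\le2s\,I(\word;Z\mid\cF)\,\E\|U\|^2 .
\]
\end{lemma}
\begin{proof}
A law with mean $z$ has relative entropy at least $\|z\|^2/(2s)$ with respect to $\mathcal N(0,sI)$, by the variational formula with a linear test function. Hence $I(\word;Z\mid\cF)\ge\E\|\bar Z\|^2/(2s)$, where $\bar Z=\E[Z\mid\word,\cF]$. Apply Cauchy--Schwarz to $\E\ip ZU=\E\ip{\bar Z}U$.
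\end{proof}

\begin{lemma}\label{lem:sphere}
Let $F$ be a $B$-bit code in dimension $m\ge3$. If $D(\varphi)\le M(2-2\cos\varphi)$ for all $\varphi\in[0,\pi]$, with $M$ concave and non-decreasing, then $B\ln2\ge\frac{m-2}2\int_0^2du/M(u)$.
\end{lemma}
\begin{proof}
Unbiasedness implies that $M(u)>0$ for $u>0$. Let $(G_\rho)_{\rho\le1}$ be a standard Brownian motion in $\R^m$, independent of $\omega$. Put $G=G_1$ and $U=F(\hat G)$, and let $\word$ be the corresponding word. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|G\|\le1$, so
\begin{equation}\label{eq:corr}
\E\ip GU=\E\|G\|\ge\sqrt{m-1}.
\end{equation}

Let $G'$ be the endpoint of an independent continuation of the path from time $\rho$. The Jacobian of $x\mapsto\hat x$ has squared Frobenius norm $(m-1)/\|x\|^2$, and $\E\|G\|^{-2}=1/(m-2)$. The Poincar\'e inequality conditional on $G_\rho$ therefore gives
\[
\E\|\hat G-\hat G'\|^2\le2(1-\rho)\frac{m-1}{m-2}=:u_\rho .
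\]
The law of $(\hat G,\hat G')$ is rotation invariant. By the hypothesis and Jensen's inequality,
\begin{equation}\label{eq:condvar}
\E\big\|U-\E[U\mid G_\rho,\omega]\big\|^2=\tfrac12\E\|F(\hat G)-F(\hat G')\|^2\le\tfrac12M(u_\rho).
\end{equation}

Take $0=\rho_0<\dots<\rho_J<1$. Put $s_j=\rho_{j+1}-\rho_j$, $Z_j=G_{\rho_{j+1}}-G_{\rho_j}$ and $\cF_j=\sigma(\omega,Z_0,\dots,Z_{j-1})$. Since $Z_j$ is independent of $\cF_j$ and $\E[Z_j\mid G,\omega]=s_jG$,
\[
\E\ip{Z_j}{U-\E[U\mid\cF_j]}=s_j\,\E\ip GU .
\]
By the Markov property, $\E[U\mid\cF_j]=\E[U\mid G_{\rho_j},\omega]$. Lemma~\ref{lem:info}, \eqref{eq:corr} and \eqref{eq:condvar} now give $I(\word;Z_j\mid\cF_j)\ge(m-1)s_j/M(u_{\rho_j})$. By the chain rule, these informations add up to at most $H(\word\mid\omega)\le B\ln2$. Refining the partition and letting $\rho_J\to1$, we get
\[
B\ln2\ge(m-1)\int_0^1\frac{d\rho}{M(u_\rho)}\ge\frac{m-2}2\int_0^2\frac{du}{M(u)}.\qedhere
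\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stair}}
Considering $s\ge h$ and $s\le h$ separately shows that every profile satisfies
\begin{equation}\label{eq:major}
s^2\Lambda(s)\le\Lambda(h)(s^2+h^2)\qquad(s,h>0).
\end{equation}

\noindent\textbf{Part (i).} The function $M(u)=\inf_{h>0}\Lambda(h)(u+h^2)$ is concave and non-decreasing. By \eqref{eq:major}, $h^2\Lambda(h)\le M(h^2)\le2h^2\Lambda(h)$. Also $\Lambda\le\sqrt2/p_j$ on $[2^{-j-1},2^{-j}]$. Theorem~\ref{thm:lower} gives
\[
B\ge\frac{d-2}{2\ln2}\int_0^1\frac{dh}{h\Lambda(h)}\ge\frac{d-2}{2\sqrt2}\,\Sigma(\Lambda).
\]

\noindent\textbf{Part (ii).} For each $s$, the sequence $W_j(s)$ is a martingale with mean one. For $s\ne s'$, let $i\le j$ be the last level up to $j$ at which they share an interval, with $i=0$ if there is none. Both level-$j$ intervals are alive with probability $p_i(p_j/p_i)^2$. Hence $\E W_j(s)W_j(s')=1/p_i\le\Lambda(|s-s'|)$. For an interval $I$ of length $a$,
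\begin{equation}\label{eq:cascade}
\E\Big(\int_IW_j\Big)^2\le\sqrt a\,\Lambda(a)\iint_{I\times I}|s-s'|^{-1/2}\,ds\,ds'=\frac83a^2\Lambda(a).
\end{equation}
So the limit $S(z)$ exists almost surely and in $L^2$. It satisfies $\E S(z)=z$ and $S(0)=0$, and its increments obey the bound \eqref{eq:cascade}.

For unit vectors $x,y$ at distance $h$, the numbers $a_i=\sqrt d\,|x_i-y_i|$ have mean square $h^2$. By \eqref{eq:major} and \eqref{eq:cascade},
\[
\E\|Q(x)-Q(y)\|^2\le\frac1d\sum_{i=1}^d\frac83\Lambda(h)(a_i^2+h^2)\le6\Lambda(h)h^2 .
\]
The same computation with $y=0$ gives $\E\|Q(x)\|^2\le6\Lambda(1)$.

Since $p_j\to0$, the encoder stops almost surely. The decoder knows which intervals are dead, so it knows where each scalar word ends, and the code is prefix-free. The integer part costs at most $|z|+3$ bits and is sent with probability $p_0$. Digit $j+1$ is sent with probability $p_j$. As $\sum_i\sqrt d\,|\hat x_i|\le d$, the expected length is at most $d(4p_0+\Sigma(\Lambda))\le5d\,\Sigma(\Lambda)$.\qed

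\subsection{Proof of Theorem~\ref{thm:fl}}
Put $\nu=q_b/r$ and $\nu'=\Lambda_b/r$, so that $\nu\le\nu'\le\ell\nu$. Let
\[
\gamma=\eta E,\qquad g_i=\frac{\delta_i}\gamma,\qquad v_k=\frac{u_k}\gamma,\qquad e_k=v_k-\frac1n\sum_ig_i(w_k).
\]
After replacing $Q$ with $x\mapsto Q(\gamma x)/\gamma$, the rule \eqref{eq:alg} reads
\begin{equation}\label{eq:err}
w_{k+1}=w_k-\gamma v_k,\qquad e_k=(1-\beta)e_{k-1}+\xi_k,\qquad e_0=0 .
\end{equation}
Here $\xi_k$ is the average over $\mathcal S_k$ of $Y_i=Q(g_i(w_k))-(1-\beta)Q(g_i(w_{k-1}))$, minus its conditional mean. The $\xi_k$ are square-integrable martingale differences. We write $\E_k$ for expectation given the rounds before $k$.

\medskip\noindent\textbf{Proof of part (i).} Use the staircase with the profile
\[
\Lambda(h)=70\min\Big\{q_bh^{-1/2},\ \Lambda_b\max\big\{1,(\epsilon^3/h)^{1/2}\big\}\Big\}\qquad(0<h\le1).
\]
Then $70\,\Sigma(\Lambda)\le4/q_b+(\log_2\epsilon^{-3}+5)/\Lambda_b\le14b$, so the quantizer is $bd$-bit. For non-zero $x,y$, we have
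\[
Q(x)-Q(y)=(\|x\|-\|y\|)\,Q(\hat y)+\|x\|\,(Q(\hat x)-Q(\hat y)),\qquad\|x\|\,\|\hat x-\hat y\|\le2\|x-y\| .
\]
Theorem~\ref{thm:stair}, together with \eqref{eq:major} at $h=\epsilon^3$, then gives for all $x,y$
\begin{equation}\label{eq:Qbounds}
\E\|Q(x)\|^2\le Cq_b\|x\|^2,\qquad\E\|Q(x)-Q(y)\|^2\le C\Lambda_b\big(\|x-y\|^2+\epsilon^6\|x\|^2\big).
\end{equation}

Let $\gamma\le1/4$. A local step multiplies gradient norms and distances by at most $1+\eta$, and $(1+\eta)^E\le4/3$. Since $g_i$ is the average of the $E$ local gradients, it is $\frac43$-Lipschitz, and
\[
\|g_i\|\le\tfrac43\|\nabla f_i\|,\qquad\|g_i-\nabla f_i\|\le\gamma\|\nabla f_i\|\,\mathbf 1_{E>1}.
\]
Smoothness and non-negativity give $\|\nabla f_i\|^2\le2f_i$. Independent seeds and sampling without replacement give $\E_k\|\xi_k\|^2\le\frac1{rn}\sum_i\E_k\|Y_i\|^2$. Write $Y_i=\beta Q(x)+(1-\beta)(Q(x)-Q(y))$ and apply \eqref{eq:Qbounds}. Provided that $\ell\epsilon^6\le\beta^2$, there is a universal $C_0\ge1$ with
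\begin{equation}\label{eq:noiseup}
\E_k\|\xi_k\|^2\le C_0\nu\beta^2f(w_k)+C_0\nu'\gamma^2\|v_{k-1}\|^2 .
\end{equation}
Choose
\[
\beta=\min\Big\{1,\frac{\epsilon}{32C_0\nu}\Big\},\qquad\gamma=\min\Big\{\frac14,\sqrt{\frac{\beta}{4C_0\nu'}}\Big\}.
\]
If $E>1$, also cap $\gamma$ at $\sqrt\epsilon/8$. Since $b\ge\epsilon$, we have $\beta\ge\epsilon^2/(64C_0)$, so the proviso holds for small $\epsilon_0$.

By smoothness,
\[
f(w_{k+1})\le f(w_k)-\frac\gamma2\|\nabla f(w_k)\|^2-\frac\gamma4\|v_k\|^2+\gamma\|e_k\|^2+2\gamma^3f(w_k)\mathbf 1_{E>1}.
\]
By \eqref{eq:err}, $\sum_{j<k}\E\|e_j\|^2\le\beta^{-1}\sum_{1\le j<k}\E\|\xi_j\|^2$. We sum the last display and insert \eqref{eq:noiseup}. The terms in $\|v_j\|^2$ have a non-positive total, so
\[
\E f(w_k)+\frac\gamma2\sum_{j<k}\E\|\nabla f(w_j)\|^2\le1+\frac{\gamma\epsilon}{16}\sum_{j<k}\E f(w_j).
\]
Take $K=\lceil4/(\gamma\epsilon)\rceil\le8/(\gamma\epsilon)$. By induction, the right side is at most $2$ for all $k\le K$. The average squared gradient is thus at most $4/(\gamma K)\le\epsilon$. If $\beta<1$, the stated bound on $K$ follows by substitution. If $\beta=1$, then $\nu'\le\ell\nu\le\ell\epsilon\le1$, and the bound follows again.\qed

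\medskip\noindent\textbf{Proof of parts (ii) and (iii).} Now $E=1$ and $g_i=\nabla f_i$. Note that $\E e_k=0$. If $\gamma>2$, take every $f_i=\frac12\|w\|^2$ and $\|w_0\|=1$. Then $\|\E w_k\|\ge1$ for all $k$, and the method fails. So $\gamma\le2$.

\medskip\noindent\textit{Step 1: the instance.} Write $w=(t,y)\in\R\times\R^{d-1}$ and set
\[
\mu=\min\Big\{\frac14,\frac1{\gamma K}\Big\},\qquad f(w)=\frac\mu2t^2+\frac18\|y\|^2+\frac12,\qquad w_0=(\mu^{-1/2},0).
\]
Thus $f(w_0)=1$. A random client has loss $f+\chi$, where
\begin{equation}\label{eq:client}
\chi(w)=\tfrac14(\cos\phi_1+\cos\phi_2),\qquad\phi_1=\ip{A_1}y+\sigma t+\theta_1,\qquad\phi_2=\ip{A_2}y+\theta_2 .
\end{equation}
Here $(A_1,A_2)$ is a uniformly random orthonormal pair, $\sigma$ is uniform on $[-1,1]$, and $\theta_1,\theta_2$ are uniform on $[0,2\pi]$, all independently. Since $|\chi|\le\frac12$ and $\|\nabla^2\chi\|\le\frac12$, both assumptions hold.

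To obtain a finite instance, draw $(rK)^2$ independent copies of $\chi$ and create the pair of clients $f\pm\chi$ for each. Their average is exactly $f$. By a union bound, with probability at least $1/2$ no pair is sampled twice in rounds $1,\dots,K-1$. Conditional on this event, the sampled clients are independent copies of \eqref{eq:client}, because $-\chi$ has the law of $\chi$. So the process with independent fresh clients satisfies
\begin{equation}\label{eq:success}
\frac1K\sum_{k<K}\E\|\nabla f(w_k)\|^2\le2\epsilon .
\end{equation}
We work with that process from now on.

Since $\gamma\mu\le\min\{1/2,1/K\}$, we have $\E t_k=(1-\gamma\mu)^kt_0\ge t_0/4$ for $k\le K$. Then \eqref{eq:success} gives $\mu\le32\epsilon$. For small $\epsilon_0$ it follows that
\begin{equation}\label{eq:travel}
\mu=\frac1{\gamma K},\qquad\gamma\ge\frac1{32\epsilon K}\ge\frac4K,\qquad K\ge\frac1{64\epsilon}.
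\end{equation}

\medskip\noindent\textit{Step 2: success forces small noise.} Let $K'=\lfloor(K-1)/2\rfloor\ge K/4$, and let $\Eb$ denote expectation together with averaging over $k=1,\dots,K'$. Put $\bar\beta=\max\{\beta,1/K\}$.

Consider either block of coordinates, $t$ or $y$. Let $x$ be $\gamma$ times its curvature, so that $1/K\le x\le1/2$. By \eqref{eq:err}, in that block
\[
\nabla f(w_k)-\E\nabla f(w_k)=-x\sum_{1\le j<k}\kappa_{k-j}\,\xi_j,\qquad\kappa_l=\sum_{i=0}^{l-1}(1-\beta)^i(1-x)^{l-1-i}.
\]
Let $p=\min\{x,\bar\beta\}$, $P=\max\{x,\bar\beta\}$ and $l_*=\min\{\lfloor1/p\rfloor,K'\}\ge1/(4p)$. For $l_*/2\le l\le l_*$,
\[
\kappa_l\ge\frac14\sum_{i<l}(1-P)^i\ge\frac18\min\Big\{l,\frac1P\Big\}\ge\frac cP .
\]
Hence $\sum_{l\le K'}\kappa_l^2\ge c/(x\bar\beta(x+\bar\beta))$. The $\xi_j$ are orthogonal, so \eqref{eq:success} bounds the mean squared noise in the block by $C\epsilon\bar\beta(1+\bar\beta/x)$. For the two blocks, this says
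\begin{equation}\label{eq:small}
\Eb\|\xi^y_k\|^2\le C\epsilon\bar\beta\,(1+\bar\beta/\gamma),\qquad\Eb(\xi_k^t)^2\le C\epsilon\bar\beta^2K .
\end{equation}

Let $\tau_k=t_k-t_{k-1}=-\gamma(\mu t_{k-1}+e^t_{k-1})$ and $R=\bar\beta K\ge1$. We have $|\E\tau_k|\ge\gamma\sqrt\mu/4$. Also $\Eb(\mu t_{k-1})^2\le C\epsilon$ by \eqref{eq:success}, and $\Eb(e^t_{k-1})^2\le\Eb(\xi^t_k)^2/\bar\beta$ by \eqref{eq:err}. Therefore
\begin{equation}\label{eq:motion}
(\Eb|\tau_k|)^2\ge\frac\gamma{16K},\qquad\Eb\tau_k^2\le C\gamma^2\epsilon R .
\end{equation}

\medskip\noindent\textit{Step 3: the momentum parameter.} Put $z_k=\min\{1,\tau_k^2\}$. Lemma~\ref{lem:noise} below gives
\begin{equation}\label{eq:large}
r\,\Eb\|\xi_k^y\|^2\ge c\big(q_b\beta^2+\Eb z_k+b^{-1}\Eb\psi(z_k)\big).
\end{equation}
If $\beta>\gamma$, then $\bar\beta=\beta$, and \eqref{eq:travel}, \eqref{eq:small} and \eqref{eq:large} give $\nu\le C\epsilon/\gamma\le C\epsilon^2K$. Since $\sqrt{\nu\nu'}\le\nu\sqrt\ell\le\nu/\sqrt\epsilon$ and $\nu\ge1/r$, this and \eqref{eq:travel} prove both (ii) and (iii).

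So assume that $\beta\le\gamma$, and hence $\bar\beta\le\gamma$. Either $\bar\beta=1/K$, or \eqref{eq:small} and \eqref{eq:large} give $\nu\beta^2\le C\epsilon\beta$. In both cases,
\begin{equation}\label{eq:R}
R\le1+\frac{C\epsilon K}\nu,\qquad\Eb\|\xi^y_k\|^2\le\frac{C\epsilon R}K .
\end{equation}

\medskip\noindent\textit{Step 4: part (ii).} By \eqref{eq:travel}, it suffices to prove $K\ge c\sqrt{\nu\nu'}\,\epsilon^{-1.5}$. This holds if $K\ge\nu\epsilon^{-7/4}$. Otherwise, \eqref{eq:motion} and \eqref{eq:R} give $\Eb\tau_k^2\le C\epsilon^{1/4}$.

We read $0/0$ as $0$. The ratio $\tau_k^2/\psi(z_k)$ is at most $8/\ell$ when $\tau_k^2\le\epsilon^{1/8}$, and at most $\max\{1,\tau_k^2\}\le\epsilon^{-1/8}\tau_k^2$ otherwise. Thus
\[
\Eb\frac{\tau_k^2}{\psi(z_k)}\le\frac8\ell+C\epsilon^{1/8}\le\frac C\ell,\qquad\Eb\frac{\tau_k^2}{z_k}\le1+\Eb\tau_k^2\le C .
\]
Cauchy--Schwarz and \eqref{eq:motion} now give $\Eb\psi(z_k)\ge c\ell\gamma/K$ and $\Eb z_k\ge c\gamma/K$. Inserting these in \eqref{eq:large} and comparing with \eqref{eq:R}, we get $\nu'\gamma\le C\epsilon R$. By \eqref{eq:travel} and \eqref{eq:R},
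\[
\nu'\le C\epsilon^2K+\frac{C\epsilon^3K^2}\nu .
\]
So $K\ge c\nu'/\epsilon^2$ or $K^2\ge c\nu\nu'/\epsilon^3$. Either inequality proves the claim.

\medskip\noindent\textit{Step 5: part (iii).} Let $\zeta=\Eb\sqrt{z_k}$. Since $\nu\ge1/r$ and $\epsilon K\ge1/64$, we have $R\le Cr\epsilon K$. The second claim of Lemma~\ref{lem:noise} and \eqref{eq:R} give $\zeta\le CNr^2\epsilon^2$. Also $\Eb\tau_k^2\le C\gamma^2r\epsilon^2K$ by \eqref{eq:motion}. Splitting at $|\tau_k|=1$ shows that $\Eb|\tau_k|\le\zeta+(\zeta\,\Eb\tau_k^2)^{1/2}$, so
\[
\frac\gamma K\le CN^2r^4\epsilon^4+CNr^3\gamma^2\epsilon^4K .
\]
If the first term on the right is the larger, \eqref{eq:travel} gives $K\ge c/(Nr^2\epsilon^{2.5})$. Otherwise, $\gamma\le2$ gives $K\ge c/(\sqrt{Nr^3}\,\epsilon^2)$. Both imply (iii).\qed

\bigskip\noindent\textbf{Lemmas used in the proof of Theorem~\ref{thm:fl}:}

\begin{lemma}\label{lem:side}
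Let $F$ be a $B$-bit code in dimension $m\ge9$. Let $(X,X')$ be a uniformly rotated pair of unit vectors at angle $\vartheta$, independent of the seed, with $s=\sin\vartheta>0$. For every function $V$ of $(X',\omega)$,
\[
\E\|F(X)-V\|^2\ge c\,\frac mB\,\psi(s^2).
\]
If $F$ is $N$-valued, the left side is also at least $cs/N$.
\end{lemma}
\begin{proof}
Fix $\varphi\in(0,\pi/2]$. Two unit vectors at angle at most $2\varphi$ have a common neighbor at angle exactly $\varphi$: tilt their geodesic midpoint out of their plane. So two unit vectors at angle $\alpha$ are joined by at most $2+\alpha/\varphi$ steps of angle $\varphi$. Rotate this chain at random and use the triangle inequality in $L^2$. With $u=2-2\cos\alpha\ge4\alpha^2/\pi^2$, we get
\[
D(\alpha)\le\Big(2+\frac\alpha\varphi\Big)^2D(\varphi)\le\frac{8D(\varphi)}{\varphi^2}\,(u+\varphi^2).
\]
Lemma~\ref{lem:sphere}, applied with this affine bound, yields
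\begin{equation}\label{eq:D1}
D(\varphi)\ge\frac{m-2}{16B\ln2}\,\psi(\varphi^2).
\end{equation}

Suppose that $F$ is $N$-valued. Take points $x_0,\dots,x_J$ spaced by $\varphi$ along a random great circle, where $J=\lceil\pi/(2\varphi)\rceil\le\pi/\varphi$. Erasing loops from the sequence $F(x_0),\dots,F(x_J)$ leaves fewer than $N$ of its steps. By unbiasedness and Cauchy--Schwarz,
\begin{equation}\label{eq:D2}
2\le\E\|F(x_J)-F(x_0)\|^2\le NJ\,D(\varphi),\qquad\text{so}\qquad D(\varphi)\ge\frac{2\varphi}{\pi N}.
\end{equation}

Finally, let $X_j=X'\cos\vartheta+sZ_j$, $j=1,2$, be conditionally independent copies of $X$ given $X'$. The $Z_j$ are uniform unit vectors orthogonal to $X'$. Let $\Phi$ be the angle between $X_1$ and $X_2$. Conditioning on $(X',\omega)$ gives
\[
\E\|F(X)-V\|^2\ge\tfrac12\E\|F(X_1)-F(X_2)\|^2=\tfrac12\E D(\Phi).
\]
The variable $\ip{Z_1}{Z_2}$ is symmetric with variance $1/(m-1)\le1/8$. It therefore lies in $[0,\frac12]$ with probability at least $\frac14$. On that event, $s\le\|X_1-X_2\|\le\sqrt2$, so $s\le\Phi\le\pi/2$. Apply \eqref{eq:D1} and \eqref{eq:D2}.
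\end{proof}

\begin{lemma}\label{lem:noise}
For independent clients drawn from \eqref{eq:client} and a $bd$-bit quantizer,
\[
r\,\E_k\|\xi^y_k\|^2\ge c\big(q_b\beta^2+z_k+b^{-1}\psi(z_k)\big).
\]
If the quantizer is $N$-valued, the left side is also at least $c\sqrt{z_k}/N$.
\end{lemma}
\begin{proof}
Condition on the past. Choose a subspace $\mathcal V$ of the $y$-space that is orthogonal to $y_k$ and $y_{k-1}$ and has dimension $m=d-3\ge9$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put $B=bd$. For one client with message combination $Y$, we have $\E\,\Pi Y=0$. Hence $r\,\E_k\|\xi_k^y\|^2\ge\E\|\Pi Y\|^2$.

Let $\phi_j$ and $\phi'_j$ be the client's phases at $w_k$ and $w_{k-1}$. Its gradients at these points are $o+a$ and $o'+a'$, where $o,o'\perp\mathcal V$ and
\[
a=-\tfrac14(\sin\phi_1\,\Pi A_1+\sin\phi_2\,\Pi A_2),\qquad a'=-\tfrac14(\sin\phi'_1\,\Pi A_1+\sin\phi'_2\,\Pi A_2).
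\]
Apply to $(A_1,A_2)$ an independent uniform orthogonal map $\cR$ of $\mathcal V$, extended by the identity. This preserves the law of the client, leaves the four phases and $o,o'$ unchanged, and sends $(a,a')$ to $(\cR a,\cR a')$. Condition on the client before rotation, and write $\E'$ for expectation over $\cR$ and the seed. The norms of both gradients are now fixed.

\medskip\noindent\textit{The term in $\beta$.} Let $v=a-(1-\beta)a'$. Unbiasedness gives $\E'\|\Pi Y\|^2\ge\|v\|^2$. If $v\ne0$, multiply $\cR\hat v$ by an independent radius to obtain a standard Gaussian vector $G$ in $\mathcal V$. Then $\E'\ip G{\Pi Y}\ge\sqrt{m-1}\,\|v\|$. Given the seed, $\Pi Y$ is determined by two words of joint entropy at most $2B\ln2$. Lemma~\ref{lem:info} gives $\E'\|\Pi Y\|^2\ge(m-1)\|v\|^2/(4B\ln2)$. Together, these bounds show that
\begin{equation}\label{eq:v}
\E'\|\Pi Y\|^2\ge c\,q_b\|v\|^2 .
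\end{equation}
We have $\E\|a\|^2=\E\|a'\|^2=m/(16(d-1))$. The triangle inequality in $L^2$ gives $\E\|v\|^2\ge c\beta^2$, and so $\E\|\Pi Y\|^2\ge c\,q_b\beta^2$.

\medskip\noindent\textit{The terms in $z_k$.} Assume that $z_k>0$. Suppose that $a,a'$ are linearly independent, and let $s$ be the sine of their angle. The map $F(x)=\Pi Q(o+\|a\|x)/\|a\|$ is a $B$-bit code on the unit sphere of $\mathcal V$, and it is $N$-valued if $Q$ is. The second message is a function of $\cR\hat a'$ and the seed. By Lemma~\ref{lem:side}, and by \eqref{eq:v} with $\|v\|\ge\|a\|s$,
\[
\E'\|\Pi Y\|^2\ge c\|a\|^2\big(s^2+b^{-1}\psi(s^2)\big).
\]
In the $N$-valued case, we also have $\E'\|\Pi Y\|^2\ge c\|a\|^2s/N$. Since $\psi$ is increasing and concave with $\psi(0)=0$, it remains to show that
\begin{equation}\label{eq:good}
\Pr\big(\|a\|\ge c\text{ and }s\ge c\sqrt{z_k}\big)\ge c .
\end{equation}

Let $\mathcal A\le1$ be the area of the parallelogram spanned by $\Pi A_1$ and $\Pi A_2$. Its mean square is $\frac{m(m-1)}{(m+2)(m+1)}\ge\frac{72}{110}$, so $\mathcal A\ge\frac12$ with probability at least $\frac12$. Put $\Delta_j=\phi_j-\phi'_j$. Given $(A_1,A_2)$, the variable $\Delta_1$ is uniform on an interval of length $2|\tau_k|$. So $|\sin\Delta_1|\ge c\sqrt{z_k}$ with conditional probability at least $\frac12$.

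Given also $\sigma$, the phases $\phi_1,\phi_2$ are independent and uniform modulo $2\pi$. The parallelogram spanned by $a$ and $a'$ has area $\mathcal A|T|/16$, where
\begin{align*}
T&=\sin\phi_1\sin\phi'_2-\sin\phi_2\sin\phi'_1\\
&=\sin\phi_1\big(\sin(\phi_2-\Delta_2)-\sin\phi_2\cos\Delta_1\big)+\cos\phi_1\sin\phi_2\sin\Delta_1 .
\end{align*}
The reflection $\phi_1\mapsto\pi-\phi_1$ changes only the sign of the last term. It preserves the event $\{|\cos\phi_1|\ge\frac12,\ |\sin\phi_2|\ge\frac12\}$, which has probability $\frac49$. Hence, with conditional probability at least $\frac29$, both $|T|\ge\frac14|\sin\Delta_1|$ and $|\sin\phi_2|\ge\frac12$.

Finally, $\|a\|\ge\frac14|\sin\phi_2|\,\mathcal A$, and $s\ge\mathcal A|T|/16$ because $\|a\|,\|a'\|\le1$. This proves \eqref{eq:good}.
\end{proof}

\end{document}
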